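# The Kolmogorov-Arnold representation without weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt-Hieber showed that every $\beta$-smooth function of $d$ variables can be written as $g(\sum_p 3^{1-p}\phi(x_p))$ with a fixed monotone $\phi$ and a Hölder continuous $g$. After a change of base, the exponent of $g$ comes arbitrarily close to the counting bound $\beta/d$. The weights keep the variables apart, so they seem superfluous for symmetric functions. We show that removing them costs a fixed proportion of the smoothness. For two variables, the supremum of the attainable exponents drops from $\beta/2$ to exactly $\beta/4$. In particular, $\max(x,y)=g(\phi(x)+\phi(y))$ has a solution with $\alpha$-smooth $g$ for every $\alpha<1/4$ and none for $\alpha>1/4$, with no assumption on $\phi$. For $d$ variables, the supremum lies between $\beta/(4d-2)$ and $\beta/(2d-1)$. We deduce bounds on the width of sum-pooling ReLU networks.

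**Keywords:** Kolmogorov-Arnold representation theorem; symmetric functions; Hölder continuity; sum pooling; Sidon sets.

## 1 Introduction

Does a Kolmogorov-Arnold (KA) representation of a symmetric function have to treat the variables differently? Kolmogorov's theorem [11] uses a different interior function for each variable. Later versions share one interior function and distinguish the variables by weights. For a function that ignores the order of its arguments, there appears to be no reason to do either.

We study this question for the representation in [14], which transfers smoothness from the represented function to the outer function. For $\beta>0$, call a function $f$ *$\beta$-smooth* if $|f(\mathbf x)-f(\mathbf y)|_\infty\le Q|\mathbf x-\mathbf y|_\infty^\beta$ on its domain, for some constant $Q$. For the represented function we always take $\beta\le 1$.

**Theorem 1** (from Theorem 2 in [14]). *For each $d\ge2$ there is a monotone function $\phi:[0,1]\to[0,1]$ such that every $\beta$-smooth $f:[0,1]^d\to\mathbb R$ has the form*
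$$f(x_1,\dots,x_d)=g\Big(\sum_{p=1}^d3^{1-p}\phi(x_p)\Big)$$
*with a $\frac{\beta\log2}{d\log3}$-smooth outer function $g$.*

The proof interlaces the binary digits of the inputs and writes them in base three. With bases $B$ and $B+1$ instead, the exponent becomes $\beta\log B/(d\log(B+1))$, which tends to $\beta/d$. A bounded interior function cannot do better, since the images of $n^d$ grid points must be at least of order $n^{-\beta/\alpha}$ apart if all outer functions are to be $\alpha$-smooth.

Now let $f$ be symmetric, that is, invariant under permutations of its arguments, and consider
$$f(\mathbf x)=g\big(\Phi(\mathbf x)\big),\qquad \Phi(\mathbf x):=\sum_{p=1}^d\phi(x_p).\tag{1.1}$$
This is also the form of sum-pooling networks [18]. As in Theorem 1, $\phi$ may be discontinuous. We regard $g$ as a function on the range of $\Phi$. If $g$ is $\alpha$-smooth with $\alpha\le1$, it extends to the whole space with the same smoothness [12].

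Symmetry changes the number of distinguishable grid points only by a constant factor, so counting again suggests the exponent $\beta/d$. The aim of this article is to show that this prediction is wrong. Let $\alpha_d^*(\beta)$ be the supremum of all $\alpha$ for which one function $\phi:[0,1]\to\mathbb R$ represents every symmetric $\beta$-smooth $f$ in the form (1.1) with an $\alpha$-smooth $g$. We prove that
$$\frac{\beta}{\overline s_d}\le\alpha_d^*(\beta)\le\frac{\beta}{\underline s_d},\tag{1.2}$$
where
$$\underline s_d:=\Big(\sqrt{\lceil d/2\rceil}+\sqrt{\lfloor d/2\rfloor}\Big)^2,\qquad \overline s_d:=\min\Big\{d^2,\ \big(\sqrt d+\sqrt{d-1}\big)^2\Big\}.$$
We have $\underline s_d=2d$ for even $d$, and always $2d-1<\underline s_d\le\overline s_d<4d-2$. Thus, without weights, not even the exponent in Theorem 1 can be reached. For two variables the bounds coincide:
$$\alpha_2^*(\beta)=\frac\beta4 .$$
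The threshold $1/4$ already occurs for the single function $\max(x,y)$, even if $\phi$ is chosen for this function alone. For $d\ge3$ the bounds in (1.2) differ by a factor less than two, and we do not determine the exact constant.

Earlier obstructions to (1.1) assume that $\phi$ is continuous [17], polynomial [3], differentiable at a point [1], or several times differentiable [5]. None of them applies to interior functions built from digits. Our upper bound on the exponent does not even require $\phi$ to be bounded or measurable. Section 2 contains the construction and Section 3 the obstruction. Section 4 draws consequences for ReLU networks, and Section 5 compares the results and methods with earlier work.

## 2 A symmetric version of the KA representation

Write $\operatorname{sort}(\mathbf x)$ for the nondecreasing rearrangement of $\mathbf x$. The natural distance between unordered inputs is
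$$D(\mathbf x,\mathbf y):=\min_{\pi}\max_p|x_p-y_{\pi(p)}|=|\operatorname{sort}(\mathbf x)-\operatorname{sort}(\mathbf y)|_\infty,$$
where $\pi$ runs over all permutations. A symmetric $\beta$-smooth function satisfies $|f(\mathbf x)-f(\mathbf y)|\le QD(\mathbf x,\mathbf y)^\beta$.

Without weights, the digits of different inputs are added to each other. We therefore insert check digits from which the inputs can be recovered. Let $B>d$ be a prime and identify $\{0,\dots,B-1\}$ with the field $\mathbb F_B$. Fix one expansion $x=\sum_{j\ge1}a_j^xB^{-j}$ for each $x\in[0,1]$.

**Lemma 1.** *Let $d\ge2$ and $\sigma>\overline s_d$. There are a constant $r\ge0$ and maps $c_1,c_2,\ldots:[0,1]\to\{0,\dots,B-1\}$, each depending on finitely many digits, with the following properties.*

*(i) If $x<y$, then $(c_j(x))_j$ is lexicographically smaller than $(c_j(y))_j$.*

*(ii) If $k\ge1$ and $\sum_{p=1}^dc_j(x_p)\equiv\sum_{p=1}^dc_j(y_p)\pmod B$ for all $j\le\sigma k+r$, then $D(\mathbf x,\mathbf y)\le B^{-k}$.*

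*Proof.* We give one construction for each term in the definition of $\overline s_d$. In both, every digit $a_j^x$ occurs in the sequence $c_1(x),c_2(x),\dots$, and all entries before it depend only on $a_1^x,\dots,a_{j-1}^x$. This gives (i). For (ii) we use Newton's identities: in a commutative ring in which $d!$ is invertible, the sums $\sum_p\xi_p^q$, $q=1,\dots,d$, determine the polynomial $\prod_{p=1}^d(X-\xi_p)$.

*First construction.* Consider the formal power series $\xi(x)=\sum_{j\ge1}a_j^x\tau^{j-1}\in\mathbb F_B[[\tau]]$. List the coefficients of $\tau^0$ in $\xi(x),\xi(x)^2,\dots,\xi(x)^d$, then those of $\tau^1$, and so on. If the congruences in (ii) hold for $j\le d(dk+1)$, then
$$\prod_{p=1}^d\big(X-\xi(x_p)\big)\equiv\prod_{p=1}^d\big(X-\xi(y_p)\big)\pmod{\tau^{dk+1}}.\tag{2.1}$$
Fix $\zeta\in\mathbb F_B[[\tau]]$, substitute $X=\zeta+\tau^kZ$, and view each factor as a power series in $\tau$ with coefficients in $\mathbb F_B[Z]$. The factor $\zeta-\xi(x_p)+\tau^kZ$ has order at most $k$. Its first nonzero coefficient has degree one in $Z$ if $\xi(x_p)\equiv\zeta\pmod{\tau^k}$, and degree zero otherwise.

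The product therefore has order at most $dk$, and the degree of its first nonzero coefficient is the number of $p$ with $\xi(x_p)\equiv\zeta\pmod{\tau^k}$. By (2.1), this number is the same for $\mathbf x$ and $\mathbf y$. Since $\zeta$ is arbitrary, after a permutation $x_p$ and $y_p$ share their first $k$ digits for all $p$. This proves (ii) for $\sigma\ge d^2$.

*Second construction.* Put $\lambda=1+\sqrt{(d-1)/d}$, $k_0=0$, and $k_i=\lceil\lambda^i\rceil$ for $i\ge1$. Choose an $\mathbb F_B$-basis of the field with $B^{k_i}$ elements, and let $\xi_i(x)$ be the element with coordinates $(a_1^x,\dots,a_{k_i}^x)$. The sequence is divided into blocks. Block $i$ lists the digits $a_j^x$ with $k_{i-1}<j\le k_i$, followed by the coordinates of $\xi_i(x)^2,\dots,\xi_i(x)^d$.

Suppose that the congruences in (ii) hold in the first $i$ blocks. Then the first $d$ power sums of the $\xi_i(x_p)$ and of the $\xi_i(y_p)$ agree. Both families are thus the roots, with multiplicity, of the same polynomial over a field. Hence $D(\mathbf x,\mathbf y)\le B^{-k_i}$.

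Given $k$, take the least $i$ with $k_i\ge k$. Then $\lambda^{i-1}\le k$, and the first $i$ blocks have total length
$$k_i+(d-1)\sum_{j=1}^ik_j\le\frac{\lambda(d\lambda-1)}{\lambda-1}\,k+di=\big(\sqrt d+\sqrt{d-1}\big)^2k+di.$$
As $i\le1+\log k/\log\lambda$, this proves (ii) for $\sigma>(\sqrt d+\sqrt{d-1})^2$. $\square$

We now write these sequences in a base large enough to prevent carries. With Section 4 in mind, we allow $\phi$ to have $m$ components. The KA representation is the case $m=1$.

**Theorem 2.** *Let $d\ge2$, $m\ge1$ and $s>\overline s_d$. There is a function $\phi:[0,1]\to[0,1]^m$ such that*

*(i) $D(\mathbf x,\mathbf y)\le C|\Phi(\mathbf x)-\Phi(\mathbf y)|_\infty^{m/s}$ for a constant $C$ and all $\mathbf x,\mathbf y\in[0,1]^d$;*

*(ii) every symmetric $f:[0,1]^d\to\mathbb R$ has a representation (1.1), and $g$ is $\beta m/s$-smooth if $f$ is $\beta$-smooth;*

*(iii) $\phi$ is continuous at all points that are not $B$-adic rationals, for some prime $B$, and $\phi$ is strictly increasing if $m=1$.*

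*Proof.* Fix $\sigma\in(\overline s_d,s)$. Choose a prime $B>d$ so large that $R:=dB$ satisfies $R^{1/s}\le B^{1/\sigma}$. With the maps from Lemma 1, define the components of $\phi$ by
$$\phi^{(i)}(x):=\sum_{j\ge1}c_{(j-1)m+i}(x)R^{-j},\qquad i=1,\dots,m.$$

(i): The integers $C_j(\mathbf x):=\sum_pc_j(x_p)$ lie in $\{0,\dots,R-2\}$. If $C_j(\mathbf x)=C_j(\mathbf y)$ for all $j$, then $D(\mathbf x,\mathbf y)=0$ by Lemma 1. Otherwise, let $J=(j-1)m+i$, with $1\le i\le m$, be the first index at which they differ. The $i$-th component gives
$$|\Phi(\mathbf x)-\Phi(\mathbf y)|_\infty\ge R^{-j}\Big(1-\frac{R-2}{R-1}\Big)\ge R^{-J/m-2}.\tag{2.2}$$
For $k=\lfloor(J-1-r)/\sigma\rfloor$ we have $D(\mathbf x,\mathbf y)\le B^{-k}$. This follows from Lemma 1 if $k\geq 1$ and is trivial otherwise. Thus $D(\mathbf x,\mathbf y)\le C'B^{-J/\sigma}\le C'R^{-J/s}$ for a constant $C'$, and (2.2) yields (i).

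(ii): By (i), $g(\Phi(\mathbf x)):=f(\mathbf x)$ is well defined. Its smoothness follows from (i) and $|f(\mathbf x)-f(\mathbf y)|\le QD(\mathbf x,\mathbf y)^\beta$.

(iii): Each $c_j$ is locally constant away from the $B$-adic rationals, and the series converge uniformly. Monotonicity follows from Lemma 1(i), because the first differing term dominates the rest as in (2.2). $\square$

Two simpler tasks need only about $dk$ entries to determine $k$ digits, as counting predicts. The first is recovery to an accuracy that is known in advance. A single block of the second construction does this.

The second is recovery of well-separated inputs. Suppose that the entries of $\mathbf x$ differ pairwise within their first $\ell$ digits, and likewise for $\mathbf y$. In the first construction, agreement of $dn$ sums, with $n\ge d\ell$, gives $\prod_p(\xi(y_q)-\xi(x_p))\equiv0\pmod{\tau^n}$ for each $q$. At most one factor has order $\ge\ell$, so one factor has order $\ge n-(d-1)\ell$. Different $q$ lead to different $p$, and therefore $D(\mathbf x,\mathbf y)\le B^{-n+(d-1)\ell}$.

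Any obstruction must thus involve several scales and nearly coinciding inputs.

## 3 Limits of the smoothness transfer

We first describe the argument informally for $d=2$, $m=1$ and a $1/s$-smooth outer function. Suppose that the values of $\phi$ occupy $\varepsilon^{-h}$ intervals of length $\varepsilon^t$. If $k>h$, most points $z$ share their interval with points $x$ at distance more than $\varepsilon^k$ from $z$. The differences $\phi(x)-\phi(z)$ are at most $\varepsilon^t$ in size.

Differences belonging to distant points $z,z'$ must be $\varepsilon^{sk}$ apart, as otherwise $\phi(x)+\phi(z')$ and $\phi(x')+\phi(z)$ would be too close. So $\varepsilon^{-k}$ disjoint sets of differences fit into one interval of length about $\varepsilon^t$, and a typical one fills only a fraction $\varepsilon^k$ of it. At resolution $\varepsilon^{sk}$, the values of $\phi$ are therefore sparser than before, and the argument can be repeated. The next lemma shows that for $s<4$ nothing is left after finitely many steps.

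**Lemma 2.** *Let $a',b'>0$ and $0<s<(\sqrt{a'}+\sqrt{b'})^2$. Set $k_0=1$, $t_0=h_0=0$ and*
$$t_{i+1}=sk_i,\qquad h_{i+1}=h_i+t_{i+1}-t_i-b'k_i,\qquad k_{i+1}=\max\{k_i,\,h_{i+1}/a'\}.$$
*Then $(k_i)$ and $(t_i)$ are nondecreasing, $h_i\le a'k_i$ for all $i$, and $h_L<0$ for some $L\ge1$.*

*Proof.* Only the last claim needs an argument. With $\rho_i:=(k_0+\dots+k_i)/k_i$, we have $h_{i+1}=k_i(s-b'\rho_i)$. Suppose that all $h_i$ are nonnegative. Then $\rho_i\in[1,s/b']$ for all $i$.

If $k_{i+1}=k_i$, then $\rho_{i+1}=\rho_i+1$. Otherwise $0<s-b'\rho_i\le s$ and $\rho_{i+1}=1+a'\rho_i/(s-b'\rho_i)$. With $s_*=(\sqrt{a'}+\sqrt{b'})^2$, this can be rewritten as
$$\rho_{i+1}-\rho_i=\frac{(\sqrt{b'}\rho_i-\sqrt{s_*})^2+(s_*-s)(\rho_i-1)}{s-b'\rho_i}.$$
The numerator is a continuous and strictly positive function of $\rho_i\in[1,s/b']$. In both cases the increments are bounded below by a positive constant, which contradicts $\rho_i\le s/b'$. $\square$

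For more variables we apply the same argument to sums of several values of $\phi$. Two tuples with nearly the same sum may then be close in some entries and far apart in others. To deal with this we use Ramsey's theorem [13]: for any positive integers $a\le M$ and $q$, there is an $N$ such that every $q$-colouring of the $a$-element subsets of an $N$-element set admits an $M$-element set whose $a$-element subsets all have the same colour.

**Theorem 3.** *Let $d\ge2$ and $\alpha>0$, and let $\phi:[0,1]\to\mathbb R^m$ be an arbitrary function.*

*(i) If $\max(x_1,\dots,x_d)=g(\Phi(\mathbf x))$ on $[0,1]^d$ for an $\alpha$-smooth $g$, then $\alpha\le m/(1+\sqrt{d-1})^2$.*

*(ii) If $\operatorname{sort}(\mathbf x)=g(\Phi(\mathbf x))$ on $[0,1]^d$ for an $\alpha$-smooth $g$, then $\alpha\le m/\underline s_d$.*

*(iii) If every symmetric $\beta$-smooth $f:[0,1]^d\to\mathbb R$ has a representation (1.1) with an $\alpha$-smooth $g$, then $\alpha\le\beta m/\underline s_d$.*

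*Proof.* There are five parts. Part (A) fixes the scales and reduces to a finite set of inputs. Part (B) shows that certain sets of differences are disjoint. In (C) this is used to discard tuples of inputs until none remain. Part (D) shows that this is impossible, which proves (i) and (ii). Part (E) deduces (iii).

*(A):* Set $(a,b)=(d-1,1)$ in case (i) and $(a,b)=(\lceil d/2\rceil,\lfloor d/2\rfloor)$ in case (ii). In both cases $a+b=d$ and $a\ge b\ge1$. Suppose that the claim fails. We can then choose $a'\in(0,a)$, $b'\in(0,b)$ and $s$ with
$$m/\alpha<s<(\sqrt{a'}+\sqrt{b'})^2.$$
Take $k_i,t_i,h_i$ and $L$ from Lemma 2. Below, $\varepsilon$ tends to zero, $\lesssim$ denotes an inequality up to a constant independent of $\varepsilon$, and $\delta_i:=\varepsilon^{k_i}$.

For some $M$, the set $E=\{x\in[0,1]:|\phi(x)|_\infty\le M\}$ has outer Lebesgue measure $\kappa>0$. Let $X$ be a maximal subset of $E$ with pairwise distances $>\delta_{L-1}$, and put $n=|X|$. By maximality, $n\ge\kappa/(2\delta_{L-1})$. Hence $n\to\infty$ and, for $0\le i<L$,
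$$\text{every interval of length }2\delta_i\text{ contains }\lesssim\delta_in\text{ points of }X.\tag{3.1}$$

Let $\mathcal X_0$ be the family of $a$-element subsets of $X$, written as increasing tuples $\mathbf x=(x_1,\dots,x_a)$. Put $S(\mathbf x)=\sum_{p=1}^a\phi(x_p)$. Partition $\mathbb R^m$ into a grid of half-open cubes of volume $\varepsilon^{t_i}$, called *$i$-cells*. We will construct $\mathcal X_0\supseteq\mathcal X_1\supseteq\dots\supseteq\mathcal X_L$ such that
$$S(\mathcal X_i)\text{ meets }\lesssim\varepsilon^{-h_i}\text{ of the }i\text{-cells}.\tag{3.2}$$
For $i=0$ this holds because $\phi$ is bounded on $E$.

*(B):* Suppose that $\mathcal X_i$ has been constructed for some $i<L$. Write $\delta=\delta_i$, and let $w=\varepsilon^{t_{i+1}/m}=\delta^{s/m}$ be the side length of the $(i+1)$-cells. For $\mathbf x,\mathbf z\in\mathcal X_i$, write $\mathbf x\prec\mathbf z$ if

- $S(\mathbf x)$ and $S(\mathbf z)$ lie in the same $i$-cell,
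- $x_a\le z_a$, and
- $|x_p-z_q|>\delta$ for all $p,q$.

Define
$$U(\mathbf z):=\{S(\mathbf x)-S(\mathbf z):\mathbf x\prec\mathbf z\}+[-w,w]^m.$$
Since $t_{i+1}\ge t_i$, all these sets lie in the cube of volume $4^m\varepsilon^{t_i}$ centred at the origin. We claim that, for small $\varepsilon$,
$$U(\mathbf z)\cap U(\mathbf z')=\emptyset\quad\text{if }\mathbf z,\mathbf z'\text{ share their first }a-b\text{ entries and }|\mathbf z-\mathbf z'|_\infty>\delta.\tag{3.3}$$

If not, there are $\mathbf x\prec\mathbf z$ and $\mathbf x'\prec\mathbf z'$ with $|S(\mathbf x)-S(\mathbf z)-S(\mathbf x')+S(\mathbf z')|_\infty\le2w$. Let $\bar{\mathbf z},\bar{\mathbf z}'$ consist of the last $b$ entries of $\mathbf z,\mathbf z'$, and set
$$\mathbf u=(\mathbf x,\bar{\mathbf z}')\in[0,1]^d,\qquad\mathbf v=(\mathbf x',\bar{\mathbf z})\in[0,1]^d.$$
The common entries of $\mathbf z$ and $\mathbf z'$ cancel, so $|\Phi(\mathbf u)-\Phi(\mathbf v)|_\infty\le2w$. Let $Q$ be the smoothness constant of $g$. Because $s\alpha/m>1$, for small $\varepsilon$ we get
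$$|g(\Phi(\mathbf u))-g(\Phi(\mathbf v))|_\infty\le Q2^\alpha\delta^{s\alpha/m}\le\delta.\tag{3.4}$$

In case (i) we have $b=1$, and by symmetry we may assume $z_a>z_a'+\delta$. From $\mathbf x\prec\mathbf z$ we also have $z_a>x_a+\delta$. Thus $\max\mathbf v\ge z_a>\max\mathbf u+\delta$, contradicting (3.4).

In case (ii), (3.4) gives a matching between the entries of $\mathbf v$ and those of $\mathbf u$ at distances at most $\delta$. No entry of $\bar{\mathbf z}$ can be matched with an entry of $\mathbf x$, since $\mathbf x\prec\mathbf z$. So $\bar{\mathbf z}$ is matched with $\bar{\mathbf z}'$. Both tuples are increasing, which gives $|\bar{\mathbf z}-\bar{\mathbf z}'|_\infty\le\delta$, again a contradiction. This proves (3.3).

*(C):* Let $\mathcal H_i$ be the set of $\mathbf z\in\mathcal X_i$ for which $U(\mathbf z)$ has volume $>\varepsilon^{t_i}\delta^{b'}$. Among the members of $\mathcal H_i$ with given first $a-b$ entries, take a maximal family with pairwise distances $>\delta$. By (3.3), it has at most $4^m\delta^{-b'}$ members. By maximality and (3.1), there are then $\lesssim\delta^{-b'}(\delta n)^b$ members of $\mathcal H_i$ with these first entries. Summing over the first entries,
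$$|\mathcal H_i|\lesssim\delta^{b-b'}n^a=o(n^a).\tag{3.5}$$

For each $i$-cell $W$ that meets $S(\mathcal X_i\setminus\mathcal H_i)$, choose $\mathbf z^W\in\mathcal X_i\setminus\mathcal H_i$ with $S(\mathbf z^W)\in W$ and with the largest possible last entry. Set
$$\mathcal X_{i+1}:=\{\mathbf x\in\mathcal X_i:\mathbf x\prec\mathbf z^W\text{ for some }W\}.$$
If $\mathbf x\prec\mathbf z^W$, the $(i+1)$-cell containing $S(\mathbf x)$ lies in $S(\mathbf z^W)+U(\mathbf z^W)$. Comparing volumes, each $W$ contributes at most $\varepsilon^{t_i+b'k_i-t_{i+1}}$ such cells. By the definition of $h_{i+1}$, this proves (3.2) for $i+1$.

For $1\le p\le a$, let $\mathcal N_{i,p}$ be the set of $\mathbf x\in\mathcal X_i\setminus\mathcal H_i$ for which $x_p$ is within $\delta$ of an entry of $\mathbf z^W$, where $W$ is the $i$-cell containing $S(\mathbf x)$. By the choice of $\mathbf z^W$,
$$\mathcal X_i\setminus\mathcal X_{i+1}\subseteq\mathcal H_i\cup\mathcal N_{i,1}\cup\dots\cup\mathcal N_{i,a}.$$
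Since $h_L<0$, (3.2) shows that $\mathcal X_L$ is empty for small $\varepsilon$. Hence the $L(a+1)$ classes $\mathcal H_i$ and $\mathcal N_{i,p}$ cover $\mathcal X_0$.

*(D):* Call a $(2a-1)$-element subset of $X$ *homogeneous* for one of these classes if all its $a$-element subsets belong to the class. By Ramsey's theorem, there is an $N$, independent of $\varepsilon$, such that every $N$-element subset of $X$ contains a set that is homogeneous for some class. Double counting gives at least
$$\binom n{2a-1}\Big/\binom N{2a-1}\gtrsim n^{2a-1}\tag{3.6}$$
homogeneous sets. We show that each class has only $o(n^{2a-1})$ of them. For $\mathcal H_i$ this follows from (3.5).

Consider a homogeneous set for $\mathcal N_{i,p}$. Call its $p-1$ smallest and $a-p$ largest elements *auxiliary*, and its other $a$ elements *central*. There are at most $n^{a-1}$ choices for the auxiliary elements. By (3.2), there are $\lesssim\varepsilon^{-h_i}$ choices for the $i$-cell containing the value of $S$ at the central tuple. Fix these choices.

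We reveal the central elements one at a time, starting with the central tuple as the current tuple. In each round we reveal the $p$-th smallest entry of the current tuple. Except in the last round, we then replace this entry by the smallest unused auxiliary element. At most $p-1$ auxiliary elements lie below the central ones and at most $a-p$ lie above them. So the $p$-th smallest entry is always a central element that has not yet been revealed.

In every round, the values of $S$ at the current tuple and at the central tuple differ by a vector determined by the elements already known. The former value thus lies in a known translate of an $i$-cell, and hence in one of at most $2^m$ known $i$-cells $W$. The current tuple belongs to $\mathcal N_{i,p}$. Its $p$-th smallest entry is therefore within $\delta_i$ of one of the at most $2^ma$ entries of the corresponding tuples $\mathbf z^W$. By (3.1), there are $\lesssim\delta_in$ possibilities for it.

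After $a$ rounds the whole set is known. Using $h_i\le a'k_i$, the number of homogeneous sets for $\mathcal N_{i,p}$ is
$$\lesssim n^{a-1}\varepsilon^{-h_i}(\delta_in)^a\le\delta_i^{a-a'}n^{2a-1}=o(n^{2a-1}).$$
This contradicts (3.6) and proves (i) and (ii).

*(E):* The symmetric $\beta$-smooth functions form a Banach space, with norm $\|f\|_\infty$ plus the least smoothness constant. The functions $f_{\mathbf y}=D(\cdot,\mathbf y)^\beta$ belong to this space and have norm at most two. As they have a representation (1.1), $\Phi(\mathbf x)=\Phi(\mathbf y)$ implies $D(\mathbf x,\mathbf y)=0$.

For pairs with $\Phi(\mathbf x)\ne\Phi(\mathbf y)$, consider the continuous linear functionals
$$f\mapsto\frac{f(\mathbf x)-f(\mathbf y)}{|\Phi(\mathbf x)-\Phi(\mathbf y)|_\infty^\alpha}.$$
By assumption, this family is bounded at every $f$. By the uniform boundedness principle, it is bounded in norm. Evaluating at $f_{\mathbf y}$ gives $D(\mathbf x,\mathbf y)^\beta\le C|\Phi(\mathbf x)-\Phi(\mathbf y)|_\infty^\alpha$. Thus $\operatorname{sort}$ has an $\alpha/\beta$-smooth outer function, and (iii) follows from (ii). $\square$

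For $m=1$, Theorem 2(ii) and Theorem 3(iii) give (1.2). Theorem 2(ii) and Theorem 3(i) show that
$$\max(x,y)=g\big(\phi(x)+\phi(y)\big),\qquad x,y\in[0,1],$$
has a solution with an $\alpha$-smooth $g$ for every $\alpha<1/4$ and none for $\alpha>1/4$. We do not know whether $\alpha=1/4$ is possible.

For $d=m=2$ the bound is attained. Taking $\phi(x)=(x,x^2)$, the maximum has the $1/2$-smooth outer function $g(z_1,z_2)=(z_1+\sqrt{2z_2-z_1^2})/2$. By Theorem 3(i), no map into $\mathbb R^2$, however irregular, improves on the exponent of this square root.

## 4 ReLU networks and the symmetric KA representation

A sum-pooling network of width $m$ computes $g(\sum_p\phi(x_p))$, where $\phi:[0,1]\to[0,1]^m$ and $g$ are ReLU networks of arbitrary size. The restriction on the range of $\phi$ fixes the scale, so that the Lipschitz constant of $g$ measures the sensitivity to errors in the pooled vector.

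We say that $f$ can be *stably approximated at width $m$* if it is the pointwise limit on $[0,1]^d$ of such networks $g_n(\sum_p\phi_n(x_p))$ with uniformly bounded Lipschitz constants of the $g_n$. Although each $\phi_n$ is continuous, their limits need not be. This is why the absence of assumptions on $\phi$ in Theorem 3 matters for networks.

**Theorem 4.** *Let $d\ge2$.*

*(i) Every symmetric Lipschitz function on $[0,1]^d$, scalar or vector-valued, can be stably approximated at any width $m>\overline s_d$, and in particular at width $4d-2$.*

*(ii) Stable approximation of the maximum requires $m\ge d+2\sqrt{d-1}$. Stable approximation of $\operatorname{sort}$ requires $m\ge2d$.*

*Proof.* (i): Apply Theorem 2 with $s=m$. Let $\phi_n$ be the piecewise linear interpolant of $\phi$ on the grid $B^{-n}\mathbb Z\cap[0,1]$. This is a ReLU network with values in $[0,1]^m$. It converges to $\phi$ at each $B$-adic rational, since these are eventually grid points. At all other points it converges by Theorem 2(iii).

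We can treat the components of $f$ separately. For one component, extend the outer function to a Lipschitz function $g$ on $[0,d]^m$ with constant $\Lambda$. For a finite $1/n$-net $G_n$ of this cube, set
$$g_n(\mathbf z)=\min_{\mathbf w\in G_n}\big\{g(\mathbf w)+\Lambda|\mathbf z-\mathbf w|_\infty\big\}.$$
This function is built from affine maps, maxima and minima, so it is a ReLU network. It is $\Lambda$-Lipschitz and satisfies $g\le g_n\le g+2\Lambda/n$ on the cube. Hence $g_n(\sum_p\phi_n(x_p))\to g(\Phi(\mathbf x))$ for every $\mathbf x$.

(ii): Let $f$ be stably approximated, with Lipschitz constants at most $\Lambda$. Let $\phi$ be the pointwise limit of the $\phi_n$ along a non-principal ultrafilter. Passing to the limit gives
$$|f(\mathbf x)-f(\mathbf y)|_\infty\le\Lambda|\Phi(\mathbf x)-\Phi(\mathbf y)|_\infty.$$
So $f$ has a representation (1.1) with a $1$-smooth outer function. Theorem 3 yields $m\ge(1+\sqrt{d-1})^2$ for the maximum and $m\ge\underline s_d>2d-1$ for sorting. $\square$

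For comparison, width $d$ suffices for an exact representation with continuous interior and outer functions [18]. Sorting with a stable outer network needs at least twice this width, and less than four times this width is enough.

## 5 Related literature

The resemblance between sum pooling and the KA theorem was noted in [18], where power sums serve as the interior function. In [17] it is shown that a continuous interior function needs $m\ge d$ to represent the maximum, and that discontinuous ones allow $m=1$. Further lower bounds on the width are given in [16]. Approximation rates for Hölder functions by permutation-invariant architectures are derived in [15]. There the network may depend on the accuracy, whereas in (1.1) one interior function serves all accuracies.

That the outer function can be less regular than $f$ was observed in [3] for polynomial interior functions. By [1], $\Phi$ cannot be bi-Lipschitz on unordered inputs if $\phi$ is differentiable at one point. In [5], inputs with matching moments are used to show that smooth activation functions limit the Hölder exponent of the inverse, in an averaged sense, to $1/d$. These arguments rest on Taylor expansion. Theorem 2 shows that their conclusions about the exponent do not extend to arbitrary interior functions, since it gives exponents above $1/4$ for $m=d$. Theorem 3 gives an obstruction that applies to all of them.

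Leaving gaps in a digit expansion to obtain a Hölder continuous inverse is the idea of [14], which goes back to the Lebesgue curve. Sets whose $d$-fold sums determine the summands are known as $B_d$ sets, or Sidon sets for $d=2$. The check digits in Lemma 1 adapt the classical power-sum construction of finite sets of this kind; see [6] for $d=2$, and [2, 7] for constructions of $B_d$ sets. Counting small differences, as in parts (B) and (C) of the proof of Theorem 3, goes back to Erdős and Turán [6]. Erdős also used it across many scales to obtain a logarithmic loss for infinite Sidon sequences, see [8, Chapter II]. Geometrically growing blocks and recursions like the one in Lemma 2 are familiar from doubling strategies for online problems, where the constant four also appears [4]. The counting step (3.6) is the standard supersaturation argument of Ramsey theory, see [9].

Finite Sidon sets attain the counting bound up to a constant [6], and Keleti [10] constructed a compact Sidon set of reals with Hausdorff dimension one. Thus neither a single scale nor injectivity alone forces a loss in the exponent. The loss in Theorem 3 comes from requiring a Hölder bound at all scales simultaneously.
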